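\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Defi}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Distributed PID Consensus in Heterogeneous Networks, with a Corrected Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that distributed PID control brings heterogeneous scalar linear agents on a connected undirected graph to consensus, provided their mean pole is negative and the proportional gain exceeds an explicit threshold. This is the main theorem of Burbano and di Bernardo, with a misplaced factor $1/N$ corrected. A network of twenty nodes shows that the uncorrected statement is false. Our argument also proves that statement for every graph, set of poles and derivative gain for which it is true.
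\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{greement} among unequal agents is a basic requirement in power grids, vehicle formations and networks of clocks. When the agents are subject to different constant disturbances, proportional coupling generally leaves a residual error. A distributed integral action removes it, as shown for identical node dynamics in \cite{Freeman,Andreasson}.

Burbano and di Bernardo \cite{BdB} considered a distributed PID protocol for scalar agents with different, possibly unstable, poles. Their main result, Theorem IV.4, gives a gain condition for consensus, the consensus value, and a bound on the limit of the integral states. Its proof passes to the eigenbasis of the Laplacian, derives identities for the blocks of the transformed matrices, and estimates the derivative of a Lyapunov function. The same authors applied this method to multiplex PI control in \cite{Multiplex}. Related PI and PID algorithms appear in distributed optimization, where strong convexity of the total cost plays the part of a negative mean pole \cite{Li,Tao}.

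The purpose of this paper is to show that neither the block computations nor the Lyapunov function is needed. If the matrix multiplying the derivative of the state is left where it stands, all the coefficient matrices are symmetric. They act as the mass, damping and stiffness of a mechanical system. One scalar identity then shows that positive damping gives consensus, and one $2\times2$ determinant shows that the damping is positive.

Both tools are classical. The identity is the standard way to locate the spectrum of a damped vibrating system; see \cite{TM}, and \cite{BB} for the stability theory of such systems. The mechanical reading of consensus networks is developed in \cite{vdS}. The splitting of a vector into its mean and its disagreement, which leads to the determinant, also underlies \cite{BdB,Multiplex}.

The theorem of \cite{BdB} cannot be proved exactly as stated, because one term of its gain condition carries a spurious factor $1/N$. Section~\ref{sec:ex} gives a counterexample. We prove the corrected theorem, under a weaker gain condition and with a smaller bound on the integral states. We then show that no valid case is lost: whenever the uncorrected statement holds for a given graph, set of poles and derivative gain, our argument proves it.

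\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $v^*$ for the conjugate transpose, and $\one$ for a vector of ones. The set of vectors in $\R^N$ with zero sum is $\one^\perp$. For a symmetric matrix, $\succ0$ and $\succeq0$ mean positive definite and positive semidefinite.

Throughout, $\Lap$ is the Laplacian of a connected undirected graph with $N\ge2$ nodes and positive edge weights. It is symmetric, its kernel is spanned by $\one$, its range is $\one^\perp$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $\gamma\ge0$, set
\[
M:=I+\gamma\Lap\succ0,\qquad g:=1+\gamma\lambda_2 .
\]
By the spectral theorem, every $y\in\one^\perp$ satisfies
\begin{equation}\label{eq:gap}
y^T\Lap y\ge\lambda_2\|y\|^2,\qquad \|M^{-1}y\|\le\|y\|/g .
\end{equation}

The constants of \cite{BdB} involve the matrix $\widehat H$ formed by the last $N-1$ columns of $TM^{-1}$, where $T:=[-\one\ \ I_{N-1}]$. We need it only to compare those constants with ours.

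\begin{lem}\label{lem:H}
$\|\widehat H\|\ge1/g$ and $\|I+\widehat H\|^2\ge4/g$.
\end{lem}
\begin{IEEEproof}
The matrices $TM^{-1}$ and $\widehat HT$ share their last $N-1$ columns and both annihilate $\one$, so they are equal. If $v$ is an eigenvector of $\Lap$ for $\lambda_2$, then $Tv\ne0$ and $\widehat HTv=Tv/g$. Hence $\|\widehat H\|\ge1/g$ and $\|I+\widehat H\|^2\ge(1+1/g)^2\ge4/g$.
\end{IEEEproof}

\section{Problem Formulation}

The agents obey
\begin{equation}\label{eq:agents}
\dot x_i=\rho_ix_i+\delta_i+u_i,\qquad i=1,\dots,N,
\end{equation}
with real poles $\rho_i$ and constant disturbances $\delta_i$. Let $x,u,\rho,\Delta\in\R^N$ collect the $x_i,u_i,\rho_i,\delta_i$, and let $P:=\operatorname{diag}(\rho)$. The PID protocol is
\begin{equation}\label{eq:pid}
u=-\Lap\Big(\alpha x+\beta\int_0^tx(\tau)\,d\tau+\gamma\dot x\Big),
\end{equation}
with gains $\alpha>0$, $\beta>0$ and $\gamma\ge0$.

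\begin{Defi}[Admissible consensus]
The network achieves admissible consensus if, for every $x(0)$, the state $x(t)$ converges to a multiple of $\one$ and $u(t)$ stays bounded.
\end{Defi}

Introduce the \emph{damping matrix} $D$ and the integral action $w$ by
\[
D:=\alpha\Lap-P,\qquad w(t):=-\beta\Lap\int_0^tx(\tau)\,d\tau .
\]
The closed loop is then the affine system
\begin{equation}\label{eq:loop}
M\dot x=-Dx+w+\Delta,\qquad \dot w=-\beta\Lap x
\end{equation}
on the state space $\mathcal S:=\R^N\times\one^\perp$, with $w(0)=0$. The integral state used in \cite{BdB} is $z:=M^{-1}w$, and $z_\infty:=\lim_{t\to\infty}\|z(t)\|$.

The mean and standard deviation of the poles are
\[
\psi:=\frac1N\sum_i\rho_i,\qquad \sigma:=\frac{\|r\|}{\sqrt N},\quad\text{where } r:=\rho-\psi\one .
\]
In \cite{BdB}, heterogeneity is measured by $\bar\rho:=(\rho_i-\rho_1)_{i=2}^N$. Since $r\in\one^\perp$,
\begin{equation}\label{eq:var}
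\|\bar\rho\|=\|r+(\psi-\rho_1)\one\|\ge\sqrt N\sigma .
\end{equation}

Theorem IV.4 of \cite{BdB} assumes $\psi<0$ and
\begin{equation}\label{eq:printed}
\frac{\alpha\lambda_2}{g}>\frac1N\max_i|\rho_i|+\frac{\|\bar\rho\|^2\|I+\widehat H\|^2}{4N|\psi|}.
\end{equation}
It asserts, for every $\beta>0$, admissible consensus at the value
\[
x_\infty:=-\frac{\sum_i\delta_i}{\sum_i\rho_i},
\]
together with the bound
\begin{equation}\label{eq:zold}
z_\infty\le\sqrt{N(N-1)}\,\|\widehat H\|\Big(1+\frac{\|\bar\rho\|}{N|\psi|}\Big)\|\Delta\| .
\end{equation}

The first factor $1/N$ in \eqref{eq:printed} is an error. It comes from using $\|U\|^2=1/N$ to estimate $U^{-1}M^{-1}PU$, where $U$ is $\sqrt N$ times an orthogonal matrix. The factor that belongs there is $\|U^{-1}\|\|U\|=1$, and with it the condition becomes
\begin{equation}\label{eq:corrected}
\frac{\alpha\lambda_2}{g}>\max_i|\rho_i|+\frac{\|\bar\rho\|^2\|I+\widehat H\|^2}{4N|\psi|}.
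\end{equation}

\section{Convergence Analysis}

The proof has two steps. Step 1 derives all the conclusions from $D\succ0$, and Step 2 derives $D\succ0$ from the gain condition. The last subsection, which the proof does not use, shows that passing through $D\succ0$ loses nothing.

\subsection{Step 1: Positive Damping Gives Consensus}

\begin{theor}\label{th:damping}
Let $\psi<0$ and $D\succ0$. For all $\beta>0$ and $\gamma\ge0$, the network \eqref{eq:agents}, \eqref{eq:pid} achieves admissible consensus, and $x(t)\to x_\infty\one$ exponentially. Moreover, $z(t)$ converges and
\begin{equation}\label{eq:znew}
z_\infty\le\frac1g\Big(1+\frac{\sigma}{|\psi|}\Big)\|\Delta\| ,
\end{equation}
which implies \eqref{eq:zold}.
\end{theor}

\begin{IEEEproof}
Let $s\in\mathbb C$ be an eigenvalue of the linear part of \eqref{eq:loop} on $\mathcal S$, with complex eigenvector $(v,p)$:
\[
sMv+Dv=p,\qquad sp=-\beta\Lap v,\qquad \one^Tp=0 .
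\]
The first equation shows that $v\ne0$. If $s=0$, then $v$ is a multiple of $\one$, so $v^*Dv=v^*p=0$, contrary to $D\succ0$. We may therefore substitute $p=-\beta\Lap v/s$ in the first equation. Multiplying by $v^*$ and taking real parts gives
\begin{equation}\label{eq:key}
(\operatorname{Re}s)\Big(v^*Mv+\frac{\beta}{|s|^2}\,v^*\Lap v\Big)=-v^*Dv<0 .
\end{equation}
Thus $\operatorname{Re}s<0$. It follows that \eqref{eq:loop} has a unique equilibrium $(x_e,w_e)$ in $\mathcal S$, which attracts every solution exponentially. In particular $z$ and $u=\dot x-Px-\Delta$ converge, and so are bounded.

At the equilibrium $\Lap x_e=0$, so $x_e=a\one$ for some $a$, and $w_e=-(a\rho+\Delta)$. The constraint $\one^Tw_e=0$ gives $a=x_\infty$.

Let $\bar\delta$ be the mean of the $\delta_i$. Then $x_\infty=-\bar\delta/\psi$ and
\[
-w_e=(\Delta-\bar\delta\one)-\frac{\bar\delta}{\psi}\,r .
\]
Both $\|\Delta-\bar\delta\one\|$ and $\sqrt N|\bar\delta|$ are at most $\|\Delta\|$, so $\|w_e\|\le(1+\sigma/|\psi|)\|\Delta\|$. Since $z_\infty=\|M^{-1}w_e\|$, \eqref{eq:gap} gives \eqref{eq:znew}. Finally, \eqref{eq:zold} follows because $1/g\le\|\widehat H\|$ by Lemma~\ref{lem:H} and, by \eqref{eq:var},
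\[
1+\frac{\sigma}{|\psi|}\le\sqrt N\Big(1+\frac{\|\bar\rho\|}{N|\psi|}\Big).
\]
\end{IEEEproof}

\subsection{Step 2: The Gain Condition}

\begin{theor}\label{th:main}
Suppose that $\psi<0$ and
\begin{equation}\label{eq:new}
\alpha\lambda_2>\max_i\rho_i+\frac{\sigma^2}{|\psi|}.
\end{equation}
Then all the conclusions of Theorem~\ref{th:damping} hold, for every $\beta>0$ and $\gamma\ge0$. Condition \eqref{eq:new} is satisfied whenever \eqref{eq:corrected} is.
\end{theor}

\begin{IEEEproof}
Write $v\in\R^N$ as $v=a\one/\sqrt N+y$ with $y\in\one^\perp$. Since $\rho^Ty=r^Ty$, \eqref{eq:gap} and the Cauchy--Schwarz inequality give
\begin{align*}
v^TDv&=|\psi|a^2-\frac{2a}{\sqrt N}\,r^Ty+y^T(\alpha\Lap-P)y\\
&\ge|\psi|a^2-2\sigma|a|\|y\|+\big(\alpha\lambda_2-\max_i\rho_i\big)\|y\|^2 .
\end{align*}
This quadratic form in $(|a|,\|y\|)$ has positive leading coefficient, and \eqref{eq:new} says that its determinant is positive. Hence $D\succ0$ and Theorem~\ref{th:damping} applies.

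If \eqref{eq:corrected} holds, multiply it by $g\ge1$. Lemma~\ref{lem:H} and \eqref{eq:var} yield
\[
\alpha\lambda_2>g\max_i|\rho_i|+\frac{\|\bar\rho\|^2}{N|\psi|}\ge\max_i\rho_i+\frac{\sigma^2}{|\psi|}.
\]
\end{IEEEproof}

This completes the proof of the corrected theorem.

\begin{Rem}\label{rem:cases}
Three special cases deserve mention.
\begin{itemize}
\item For identical stable poles, $\sigma=0$ and \eqref{eq:new} holds for every $\alpha>0$. This recovers Theorem IV.1 and Corollary IV.1 of \cite{BdB}, with $z_\infty\le\|\Delta\|/g$.
\item If all $\rho_i\le0$ and $\psi<0$, every $\alpha>0$ gives $D\succ0$. Indeed, $\alpha v^T\Lap v$ and $-v^TPv$ are both nonnegative. The first vanishes only for $v=a\one$, where the second equals $N|\psi|a^2$.
\item For scalar agents and a single graph, the PI condition of \cite[Theorem 11]{Multiplex} reads $\alpha\lambda_2>\max_i\rho_i+\|\bar\rho\|^2/(N|\psi|)$. It is free of the spurious factor and is the closest precursor of \eqref{eq:new}. By \eqref{eq:var} and Theorem~\ref{th:main}, it remains sufficient for every derivative gain.
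\end{itemize}
\end{Rem}

\subsection{Necessity of Positive Damping}

Condition \eqref{eq:printed} has the form $\alpha>\alpha_0$, with $\alpha_0$ independent of $\beta$. Every valid condition of this form is covered by Theorem~\ref{th:damping}.

\begin{Prop}\label{prop:converse}
Fix $\Lap$, $\Delta$, $\gamma\ge0$, $\alpha_0\ge0$ and poles with $\psi<0$. If the network achieves admissible consensus for all $\alpha>\alpha_0$ and all $\beta>0$, then $D\succ0$ for all $\alpha>\alpha_0$.
\end{Prop}

\begin{IEEEproof}
Fix $\alpha>\alpha_0$ and let $A_\beta$ be the linear part of \eqref{eq:loop} on $\mathcal S$. For $\beta>0$, the states with bounded forward orbit under $e^{tA_\beta}$ form an $A_\beta$-invariant subspace. Subtracting two solutions of \eqref{eq:loop} shows that this subspace contains every $(v,0)$. It therefore contains
\[
A_\beta(v,0)+(M^{-1}Dv,0)=(0,-\beta\Lap v),
\]
and so equals $\mathcal S$. Thus $A_\beta$ has no eigenvalue with positive real part. Letting $\beta\to0$, the same holds for the block triangular map $A_0$, and hence for its block $-M^{-1}D$. This block is similar to $-M^{-1/2}DM^{-1/2}$, so $D\succeq0$.

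Now take $\alpha'\in(\alpha_0,\alpha)$. By what was just proved, both terms of $D=(\alpha'\Lap-P)+(\alpha-\alpha')\Lap$ are positive semidefinite. So $v^TDv=0$ forces $v=a\one$, and then $0=v^TDv=N|\psi|a^2$ forces $v=0$.
\end{IEEEproof}

Take $\alpha_0$ to be the threshold in \eqref{eq:printed}. For each graph, set of poles with $\psi<0$ and derivative gain, there are then only two possibilities. Either \eqref{eq:printed} implies $D\succ0$, and Theorem~\ref{th:damping} proves the uncorrected statement, or that statement is false. By Remark~\ref{rem:cases}, the first case occurs whenever no pole is positive.

\section{Examples}\label{sec:ex}

\subsection{A Counterexample to the Uncorrected Condition}

Take the complete graph on $N=20$ nodes with all weights $1/20$, and let
\[
\rho_1=\dots=\rho_{18}=-1,\qquad \rho_{19}=\rho_{20}=1 .
\]
Then $\Lap=I-\one\one^T/20$, $\lambda_2=1$, $\psi=-4/5$ and $\|\bar\rho\|^2=8$. Since $T\Lap=T$, we have $TM^{-1}=T/g$ and $\widehat H=I/g$. Condition \eqref{eq:printed} becomes
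\[
\alpha>\frac{g}{20}+\frac{(g+1)^2}{8g}.
\]
The right-hand side is $11/20$ for $\gamma=0$ and $53/80$ for $\gamma=1$. So $\alpha=4/5$ satisfies the condition in both cases.

Let $d:=x_{19}-x_{20}$. Subtracting the equations of these two agents and differentiating gives
\[
g\ddot d-\tfrac15\dot d+\beta d=0 .
\]
For every $\beta>0$, both characteristic roots have positive real part. Hence $d$ is unbounded whenever $d(0)\ne0$, and consensus fails.

\subsection{A Network of Inverters}

The six-inverter model in \cite[Section V]{BdB} has the form \eqref{eq:loop}, with poles $(-2,0,0,-4,0,-6)$ and disturbances of sum $600$. The requirement derived there for $\gamma=1$ is $\alpha>5.92$. No pole is positive, so Remark~\ref{rem:cases} and Theorem~\ref{th:damping} give consensus at $x_\infty=50$ for all $\alpha>0$, $\beta>0$ and $\gamma\ge0$.

\section{Conclusions}

For scalar linear agents with negative mean pole on a connected undirected graph, convergence of the distributed PID protocol follows from $\alpha\Lap-P\succ0$ through the single identity \eqref{eq:key}. The explicit condition \eqref{eq:new} guarantees this inequality and involves neither the integral nor the derivative gain. Conversely, any threshold on the proportional gain that ensures consensus for all integral gains must guarantee the same inequality.

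\end{document}
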